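# Core Sequences in MaxSAT: The Optimal Exponential Gap and Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alòs, Ansótegui and Torres showed that their Core-guided algorithm MSAT can generate, on one instance, two sequences of SAT formulas that differ exponentially in hardness for resolution. With $N$ soft clauses, their argument gives a gap of $2^{\Omega(\sqrt N)}$. In this paper, we determine how large the gap can be and which proof systems it affects. First, we give unweighted instances where one sequence needs $O(N)$ resolution steps in total and another contains a formula that needs $2^{\Omega(N)}$. For fully reformulated formulas, the exponent is optimal up to a constant factor. On these instances, always choosing a smallest core takes $2^{\Omega(N)}$ steps. So does always choosing the first minimal core, for all but an exponentially small fraction of the orders of the soft clauses. Second, we show that on weighted instances a proof system closed under substitutions reduces the gap to a polynomial if and only if it simulates Extended Resolution. This holds even for minimal cores of at most four literals.

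## 1 Introduction

The Maximum Satisfiability (MaxSAT) problem asks for a model of a set of hard clauses that minimizes the weight of the falsified soft clauses. Core-guided algorithms, such as OLL (Andres et al. 2012), repeatedly obtain an unsatisfiable core from a SAT solver and reformulate it with new variables. Each choice of core therefore changes all later SAT formulas.

Alòs et al. (2026, Theorem 7.3) proved that this choice can have an exponential effect on their Algorithm MSAT. Their instance has $N=n(n-1)$ soft clauses. One sequence of cores solves it in polynomial time. Another produces the Pigeon-Hole Principle with $n$ pigeons, which needs $2^{\Omega(\sqrt N)}$ resolution steps (Haken 1985). This leaves open how large the gap can be, whether hard sequences are rare, and whether a stronger SAT solver would remove the problem.

Our first contribution addresses the first two questions (Theorem 4.6). We give unweighted instances with a sequence whose cores are certified by $O(N)$ resolution steps in total, and a sequence of the same length that contains a formula needing $2^{\Omega(N)}$ steps. On these instances, hardness is also:

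- **Irreversible.** Once enough of certain small cores have been reformulated, every continuation needs $2^{\Omega(N)}$ steps.
- **Typical.** This happens whenever the solver returns smallest cores. If it returns the first minimal core in the order of the assumptions, it happens for all but a $2^{-\Omega(N)}$ fraction of the orders.

Our second contribution addresses the third question. From an unsatisfiable formula $F$ and a bound $s$, we build a weighted instance on which one sequence must refute $F$ itself. If $F$ has an Extended Resolution refutation of size $s$, another sequence is easy for plain resolution (Theorem 5.7). The instance does not depend on that refutation, whose extension variables are created by the choice of cores alone.

It follows that a proof system closed under substitutions reduces the gap to a polynomial, on all weighted instances, exactly when it simulates Extended Resolution (Theorem 5.8). On unweighted instances, we obtain exponential gaps for cutting planes, polynomial calculus resolution and bounded-depth Frege (Corollary 5.9).

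Section 3 proves the matching upper bounds. They concern the formulas obtained when all cores found so far have been reformulated and all soft literals are assumed. Sections 4 and 5 contain the two constructions.

## 2 Preliminaries

**Definition 2.1.** An *instance* $\Phi=(H,w)$ consists of a satisfiable CNF $H$ of hard clauses and $N$ soft literals $\ell$ with positive integer weights $w(\ell)$, written in binary. It is *unweighted* if all weights are 1. The cost of an assignment $I$ is $\mathrm{cost}(I)=\sum_\ell w(\ell)(1-I(\ell))$. The least cost of a model of $H$ is $\mathrm{opt}(\Phi)$.

Algorithm MSAT brings its input into this form by reifying the longer soft clauses.

**Definition 2.2.** For an unsatisfiable CNF $G$, $\mathrm{Res}(G)$ is the least number of clauses in a resolution refutation of $G$, with weakening allowed. *Extended Resolution* (ER) may also introduce a fresh variable $e$ through the clauses of $e\leftrightarrow \ell_1\wedge\ell_2$ (Tseitin 1983). The *depth* of $e$ is one more than the larger depth of the variables of $\ell_1,\ell_2$, and the variables of $G$ have depth 0. The depth of an ER refutation is the largest depth of its variables.

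**Definition 2.3.** For a proof system $P$, let $P(G)$ be the least size of a $P$-refutation of $G$. We say that $P$ *simulates* $Q$ if $P(G)\le\mathrm{poly}(Q(G)+|G|)$.

A *substitution* $\tau$ maps variables to constants or literals. The formula $G|_\tau$ is obtained by applying $\tau$ and deleting false literals, satisfied clauses and tautologies. We say that $P$ is *closed under substitutions* if $P(G|_\tau)\le\mathrm{poly}(P(G)+|G|)$.

All proof systems named in this paper are closed under substitutions, and $\mathrm{Res}(G|_\tau)\le \mathrm{Res}(G)$. We freely use two other standard facts about resolution. A refutation of $G\wedge\ell$ yields a derivation of $\neg\ell$ from $G$ of proportional length. Also, a non-tautological clause implied by clauses on $O(1)$ variables can be derived from them in $O(1)$ steps.

**Definition 2.4** (Alòs et al. 2026). A *comparator* on literals $u,v$ introduces two fresh variables with the *defining clauses* of $o\leftrightarrow u\vee v$ and $o'\leftrightarrow u\wedge v$. This is their rule *D4* with strategy `ext2`.

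A *pass* over $(u_1,\dots,u_r)$ compares $u_1$ with $u_2$, emits the disjunction, compares the conjunction with $u_3$, and so on. It emits the final conjunction last. Thus its $j$th result is $(u_1\wedge\dots\wedge u_j)\vee u_{j+1}$ for $j<r$.

The *network* $\mathrm{ALK}_k$ performs $\min(k,r-1)$ passes: on the whole list, then on its first $r-1$ entries, and so on. The final list $(o_1,\dots,o_r)$ is its output.

Our results hold for every $k\ge1$, because we only need the following properties.

**Lemma 2.5.** *The network preserves the number of true entries, and $o_r$ is the conjunction of the inputs. If exactly one input is false, the output is $(1,\dots,1,0)$. Moreover,*
$$(1,u,v,0)\mapsto(1,\,u\vee v,\,u\wedge v,\,0),\qquad (1,0,0)\mapsto(1,0,0),\qquad(0,1,0)\mapsto(1,0,0).$$

*Proof.* Every comparator satisfies $u+v=o+o'$, and the first pass fixes $o_r$. This gives the first two sentences. In the displayed cases, the first pass yields the stated list. That list is non-increasing, so later passes do not change it. □

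## 3 Core Sequences and the Limits of the Gap

### 3.1 The Sequences of Algorithm MSAT

**Definition 3.1.** A *core sequence* $S=(K_1,\dots,K_t)$ of $\Phi$ determines states $(H_i,w_i)$, starting from $(H,w)$. The *core* $K_i$ is a list of distinct literals of positive weight such that $H_{i-1}\wedge K_i$ is unsatisfiable. Let $\mu_i$ be the least weight in $K_i$. Step $i$ does the following:

1. It subtracts $\mu_i$ from the weight of each literal of $K_i$.
2. It adds the defining clauses of the network on $K_i$ and the hard clause $\neg c_i$, where $c_i$ is the last output.
3. It makes the other outputs soft, with weight $\mu_i$.

The lower bound is $L_i=\mu_1+\dots+\mu_i$, and the $i$th SAT formula is
$$\varphi_i=H_i\wedge\bigwedge_{w_i(\ell)>0}\ell .$$
The sequence is *complete* if $\varphi_t$ is satisfiable. We write $\|S\|$ for the total bit size of its states.

**Lemma 3.2.** *Let $S$ be a core sequence.*

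*(a) Every assignment $I$ that satisfies the defining clauses, whether or not it satisfies $H$, obeys*
$$\mathrm{cost}(I)=\sum_{j\le i}\mu_j(1-I(c_j))+\sum_\ell w_i(\ell)(1-I(\ell)).\tag{1}$$

*(b) Every model of $H$ extends uniquely to a model of $H_i$. Furthermore, $L_i\le\mathrm{opt}(\Phi)$, with equality if and only if $\varphi_i$ is satisfiable.*

*(c) Suppose that $S$ is complete, $I$ is as in (a), and $\mathrm{cost}(I)<\mathrm{opt}(\Phi)$. Then, for some $j$, $I$ satisfies $\neg c_1,\dots,\neg c_{j-1}$ and all literals of $K_j$.*

*Proof.* For (a), add the equations $u+v=o+o'$ of all comparators, multiplying those of step $j$ by $\mu_j$. For (b), evaluate the networks in order. Each $c_j$ is false because $K_j$ is a core, and the claim about $L_i$ follows from (1). In (c) we have $L_t=\mathrm{opt}(\Phi)$, so (1) forces some $c_j$ to be true. Take the first one. □

**Definition 3.3.** For a complete sequence $S$ and a proof system $P$, let
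$$\mathrm{effort}(S)=\sum_{i\le t}\mathrm{Res}(H_{i-1}\wedge K_i),\qquad \mathrm{peak}_P(S)=\max_{i<t}P(\varphi_i).$$

Small effort means that all the chosen cores have short certificates. A large peak means that, at some step, no core has one.

Algorithm MSAT has two further options. With *postponement*, it delays the networks until the remaining soft literals become satisfiable. With *cover optimization*, it searches for cores among the soft outputs of each new network. We assume throughout that its optional filter discards no core.

With or without these options, the cores of a run, in order of extraction, form a complete sequence, and $K_i$ is certified from a subset of $H_{i-1}$. A lower bound on $\mathrm{Res}(H_{i-1}\wedge K_i)$ therefore bounds the total work of a resolution-based solver, even an incremental one. For the converse direction, we use the following notion.

**Definition 3.4.** A sequence is *proper* if its cores are minimal under inclusion and it can be split into consecutive *rounds* with two properties:

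- The cores of a round use only literals that had positive weight when the round began.
- Those of these literals that still have positive weight when the round ends are jointly satisfiable with the hard clauses.

Algorithm MSAT can generate any proper complete sequence with each option on or off. Indeed, the rounds are the phases of postponement. Cover optimization finds nothing, because a model that falsifies just one literal of a minimal core satisfies all its soft outputs. The short certificates that we construct use only clauses present at the start of their round, so they remain available under postponement.

### 3.2 Two Upper Bounds

**Theorem 3.5.** *Let $S$ and $S'$ be complete sequences of an instance with $N$ soft literals. Then*

*(a) $\mathrm{peak}_{\mathrm{Res}}(S')=O\big(2^N(\mathrm{effort}(S)+\|S'\|)\big)$;*

*(b) $\mathrm{peak}_{\mathrm{ER}}(S')\le\mathrm{poly}(\mathrm{effort}(S)+\|S\|+\|S'\|)$.*

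*Proof.* Name the variables introduced by the two sequences apart. Let $\varphi'_i$ be an unsatisfiable formula of $S'$, so that $L'_i<\mathrm{opt}(\Phi)$.

(a) Fix an assignment $I$ to the variables of the original soft literals, and evaluate the networks of both sequences on it. If some $c'_j$ with $j\le i$ is true, or some soft literal of $\varphi'_i$ is false, then unit propagation refutes $\varphi'_i|_I$ in $O(\|S'\|)$ steps.

Otherwise, $\mathrm{cost}(I)=L'_i$ by (1). Lemma 3.2(c) then gives a step $j$ of $S$ such that substituting these values into $H_{j-1}\wedge K_j$ leaves exactly $H|_I$. Hence $\mathrm{Res}(H|_I)\le\mathrm{effort}(S)$.

In both cases we derive from $\varphi'_i$ the clause that excludes $I$. Resolving these at most $2^N$ clauses finishes the refutation.

(b) Starting from $\varphi'_i$, introduce the networks of $S$ by extension. For $j=1,2,\dots$, derive $\neg c_j$ as follows: the literal $c_j$ propagates all of $K_j$, and the certificate of $K_j$ gives a contradiction.

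Both inequalities of a comparator equation have constant-size cutting planes derivations from the defining clauses. Adding them as in Lemma 3.2(a) gives $\mathrm{cost}\ge\mathrm{opt}(\Phi)$ from $S$, and $\mathrm{cost}\le L'_i$ from $\varphi'_i$. So the clauses obtained so far have a cutting planes refutation of polynomial size. ER simulates cutting planes (Cook et al. 1987), which proves the claim. □

**Remark.** Theorem 3.5 does not extend to the intermediate calls made under postponement. For any unsatisfiable $F$, take soft variables $a,a',b,b'$ and the hard clauses $\neg a\vee\neg a'$, $\neg b\vee\neg b'$, $\neg a\vee\neg b$, and $\neg a'\vee\neg b'\vee C$ for $C\in F$. The cores $(a,a')$ and $(b,b')$ solve the instance at once. If $(a,b)$ is extracted and postponed, however, the next call has to refute $F$. This hardness disappears as soon as $(a,b)$ is reformulated. The hardness that we prove below survives reformulation.

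### 3.3 Related Work

The closest result is Theorem 7.3 of Alòs et al. (2026). Section 4 keeps their idea of two competing families of cores, one for pigeons and one for holes. Its lower bound uses the expansion and width method of Ben-Sasson and Wigderson (2001).

Ignatiev et al. (2017) and Bonet et al. (2021) showed that suitable cores of the dual-rail encoding give short refutations of principles that are hard for resolution. Section 5 borrows the representation of a variable by two soft literals.

Bonacina et al. (2026) model Core-guided solving by a proof system built on comparators. Narodytska and Bjørner (2022) and Katsirelos (2023) study what the reformulations reveal about the original instance, and identity (1) is the usual linear view of a reformulation. Schidler and Szeider (2025) compare reformulations experimentally, and Martins (2026) probes several sequences before committing to one.

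## 4 Hard Sequences Can Be Typical

### 4.1 The Instances

Let $\gamma=10^{-5}$. In a bipartite graph of pigeons and holes, a hole is a *unique neighbour* of a set $T$ of pigeons if it is adjacent to exactly one member of $T$. We need a standard expander.

**Lemma 4.1.** *For every $n$ divisible by 10, there is a bipartite graph with $n$ pigeons of degree 5 and $n/2$ holes of degree 10 in which every set $T$ of at most $\gamma n$ pigeons has at least $|T|$ unique neighbours.*

*Proof.* Take five independent uniform partitions of the pigeons into blocks of size 10, and let the blocks be the holes. Fix $T$ of size $s\le\gamma n$ and reveal its $5s$ placements one at a time. Each falls into an already reached hole with conditional probability at most $20s/n$.

If $T$ has fewer than $3s$ neighbours, at least $2s$ placements do so. The probability that this happens for some $T$ is at most
$$\sum_{1\le s\le\gamma n}\Big(\frac{en}{s}\Big)^s2^{5s}\Big(\frac{20s}{n}\Big)^{2s}\le\sum_{s\ge1}(12800\,e\gamma)^s<1 .$$
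Finally, if $T$ has at least $3s$ neighbours, of which $q$ are unique, then $5s\ge q+2(3s-q)$. Hence $q\ge s$. □

**Definition 4.2.** Fix such a graph. The instance $\Phi_n$ has a variable $y_{uv}$ for each edge $uv$, and 990 *padding* variables for each pigeon. All $N=995n$ variables are soft with weight 1.

The *hole core* $K_v$ consists of the 10 edge variables at hole $v$. The *pigeon core* $K_u$ consists of the 5 edge variables and the padding variables of pigeon $u$. For each of these sets $K$ there is a hard clause $\bigvee_{y\in K}\neg y$.

All hard clauses are negative, and none contains another. So the hole cores and pigeon cores are exactly the minimal cores made of original variables. Since $\Phi_n$ is unweighted, each literal occurs in at most one core of a sequence.

**Lemma 4.3.** *We have $\mathrm{opt}(\Phi_n)=n$, and the pigeon cores form a proper complete sequence of effort $O(N)$.*

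*Proof.* The $n$ pigeon cores partition the variables, so every model has cost at least $n$. By Hall's theorem, some matching covers all holes. Falsifying its edges, and one padding variable of each unmatched pigeon, gives a model of cost $n$. The pigeon cores form a single round, and each is refuted from one hard clause of constant width. □

### 4.2 A Lower Bound for Every Continuation

We say that a sequence *uses* hole $v$ if one of its cores is $K_v$, in any order.

**Lemma 4.4.** *Every complete sequence of $\Phi_n$ that uses more than $8/9$ of the holes has a step $j$ with $\mathrm{Res}(H_{j-1}\wedge K_j)\ge2^{\Omega(N)}$. Its other cores may be arbitrary.*

*Proof.* Let $b<n/18$ be the number of unused holes. Define a partial assignment $\tau$ as follows:

- All padding variables are true.
- All edge variables at unused holes are false.
- The outputs of the network of each used hole are $(1,\dots,1,0)$.
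- The variables of all other networks are evaluated in order.

The last item is well defined. The edge variables of a used hole occur in no other core, and the internal variables of a network are never soft.

For a used hole $v$, let $D_v$ consist of its hard clause and the defining clauses of its network, restricted by $\tau$. The formulas $D_v$ have pairwise disjoint sets of $O(1)$ variables. By Lemma 2.5, the models of $D_v$ correspond exactly to the choices of one false edge variable at $v$.

Call a pigeon $u$ *live* if all its holes are used, and let $C_u=\bigvee_v\neg y_{uv}$. Let $G$ be the conjunction of all $D_v$ and of the clauses $C_u$ of the live pigeons.

*Reduction to $G$.* Extend $\tau$ by a model of each $D_v$. The resulting assignment satisfies all defining clauses and has cost
$$(n/2-b)+10b<n .$$
Take $j$ from Lemma 3.2(c). The core $K_j$ is not the core of a used hole, because each of those contains a false literal. Hence $\tau$ itself satisfies $K_j$ and $\neg c_1,\dots,\neg c_{j-1}$. It follows that $(H_{j-1}\wedge K_j)|_\tau\subseteq G$. So $G$ is unsatisfiable, and it suffices to bound $\mathrm{Res}(G)$.

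*Width.* For a clause $C$, let $\kappa(C)$ be the least size of a set $T$ of live pigeons such that $\bigwedge_vD_v\wedge\bigwedge_{u\in T}C_u$ implies $C$. We claim that $\kappa(C)\le\gamma n$ implies $|C|\ge\kappa(C)$.

Let $T$ attain the minimum, and let $v$ be a unique neighbour of $T$, adjacent to $u\in T$. By minimality, some assignment falsifies $C$ while satisfying all the formulas $D_{v'}$ and the clauses of $T\setminus\{u\}$. Change it on the variables of $D_v$ to the model in which $y_{uv}$ is false. Now all clauses of $T$ hold, so $C$ holds. Therefore $C$ contains a variable of $D_v$, and the claim follows from Lemma 4.1.

The formulas $D_v$ are jointly satisfiable, so $\kappa(\Box)\ge1$. The claim then forces $\kappa(\Box)>\gamma n$. Clauses of $G$ have $\kappa\le1$, and $\kappa$ is subadditive along inferences. For large $n$, every refutation thus contains a clause with $\gamma n/2<\kappa\le\gamma n$. This clause has width greater than $\gamma n/2$.

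*Size.* Ben-Sasson and Wigderson (2001) proved that a CNF with $\nu$ variables and clauses of width at most $w_0$, whose refutations all need width at least $w\ge w_0$, needs length $2^{\Omega((w-w_0)^2/\nu)}$. For $G$ we have $\nu=O(n)$, $w_0=O(1)$ and $w=\Omega(n)$. □

### 4.3 Smallest Cores and Random Orders

Algorithm MSAT passes the original soft literals to the SAT solver in input order, followed by the generated ones.

**Definition 4.5.** A sequence follows the *prefix rule* for a given input order if each core is a minimal core contained in the shortest unsatisfiable prefix of the current list of assumptions.

**Theorem 4.6.** *There is an $\varepsilon>0$ such that the following hold for all large $n$ divisible by 10. The unweighted instance $\Phi_n$, with $N$ variables and $O(N)$ clauses of bounded width, has two proper complete sequences $S,S'$ of the same length with*
$$\mathrm{effort}(S)=O(N),\qquad\mathrm{peak}_{\mathrm{Res}}(S')\ge2^{\varepsilon N}.$$
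*Moreover, a complete sequence contains a core whose certificate needs $2^{\varepsilon N}$ resolution steps in each of these cases:*

*(a) it always chooses a core of minimum cardinality;*

*(b) it follows the prefix rule, and the input order lies outside a fixed set containing at most a $2^{-\varepsilon N}$ fraction of all orders.*

*Proof.* Lemma 4.3 gives $S$. The first round of $S'$ consists of all hole cores. It leaves only the padding variables, which are jointly satisfiable. Each later round extracts minimal cores for as long as possible. Every core raises the lower bound by 1, so $S'$ is complete after $n$ cores. The formula $\varphi'_{n/2}$ is unsatisfiable, and the restriction $\tau$ of Lemma 4.4 maps it to $G$. This bounds the peak.

(a) Suppose that only hole cores have been chosen so far and that some hole is unused. Let $X$ be a set of at most 10 current soft literals that is not a hole core. Falsify the following variables and set the others to true:

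- one padding variable outside $X$ for each pigeon;
- one edge variable outside $X$ at each unused hole;
- exactly one edge variable at each used hole.

This is a model that satisfies $X$. So the next core is again a hole core. By induction all holes are used, and Lemma 4.4 applies.

(b) Call a hole $v$ *early* if every adjacent pigeon has a padding variable that comes after all of $K_v$. We claim that every early hole is used.

While all literals of $K_v$ are soft, the shortest unsatisfiable prefix ends no later than the last of them. The chosen core thus consists of original variables, so it is a hole core or a pigeon core. It cannot be the core of a pigeon adjacent to $v$, so it either equals $K_v$ or is disjoint from it. The sequence cannot end while all of $K_v$ is soft, which proves the claim.

Generate a uniform order by giving the variables independent uniform times in $[0,1]$. For an edge $uv$, consider the 1000 variables formed by $K_v$ and the padding of $u$. The last of them lies in $K_v$ with probability $1/100$. So the number $Z$ of holes that are not early has expectation at most $n/20$.

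Changing one time changes $Z$ by at most 5. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr[Z\ge n/18]\le\exp\Big(-\frac{2(n/180)^2}{25N}\Big)=2^{-\Omega(N)} .$$
When $Z<n/18$, Lemma 4.4 applies. □

By Theorem 3.5(a), the exponent in the bound on the peak is optimal up to the constant $\varepsilon$.

**Remark.** Consider a SAT solver that decides the assumptions in order, applies unit propagation, and explains the first falsified assumption. Because all hard clauses of $\Phi_n$ are negative, this solver follows the prefix rule throughout the first phase of postponement. The proof of (b) needs nothing more. Such a solver is therefore unlikely to find an easy sequence even with $2^{o(N)}$ random shuffles of the soft clauses.

## 5 Simulating Extended Resolution with Core Sequences

We start with an example of the mechanism.

**Example 5.1.** Suppose that $(a,u,v,f)$ is a core, and that the difficult part of the hard clauses is active only when $a=1$ and $f=0$. There, by Lemma 2.5, reformulating the core creates variables for $u\vee v$ and $u\wedge v$. If $f$ has small weight, then $u$ and $v$ remain soft and can be used again. In this way, a sequence of cores can build a circuit.

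To make this work, we need such lists to be minimal cores that fall into rounds, for every circuit that we may wish to build. We also need a second sequence that builds nothing useful.

Throughout this section, $F$ is an unsatisfiable CNF on $x_1,\dots,x_n$, with $n\ge1$ and no tautologies, and $s\ge|F|$.

### 5.1 A Circuit Template

**Definition 5.2.** The *template* with parameters $m$ and $T$, where $T$ is even, has layers $1,\dots,T$. Each even layer has $m$ gates. Each of these gates has two children of its own in the preceding layer, which thus has $2m$ gates. The set $X$ of *inputs* consists of $x_i,\bar x_i$ for $i\le n$, and a variable $q_g$ for each odd-layer gate $g$. Here $\bar x_i$ is a new variable.

A *wiring* $\Gamma$ makes two kinds of choices:

- Each even-layer gate becomes the conjunction or the disjunction of its children.
- Each odd-layer gate $g$ becomes the conjunction of a *source* and $q_g$. The source is some $x_i$, some $\bar x_i$, or a gate in a lower even layer.

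The wiring has *fan-out* at most $\theta$ if each gate is the source of at most $\theta$ gates. The CNF $\mathrm{Def}(\Gamma)$ consists of the definitions of the gates, the equivalences $\bar x_i\leftrightarrow\neg x_i$, and the unit clauses $q_g$.

**Lemma 5.3.** *Suppose that $F$ has an ER refutation of size at most $s$ and depth at most $\delta$, where $\delta\ge1$. Let $T=2\delta$, and let $(m,\theta)$ be either $(2s,\,2sT)$ or $(2^{\delta+1}s,\,1)$. Then some wiring $\Gamma$ of fan-out at most $\theta$ satisfies $\mathrm{Res}(F\wedge\mathrm{Def}(\Gamma))\le\mathrm{poly}(m,T)$.*

*Proof.* Label the inputs $x_i$ and $\bar x_i$ with the literals $x_i$ and $\neg x_i$. Let $e\leftrightarrow\ell_1\wedge\ell_2$ be an extension of depth $j$. A gate labelled $e$ is a conjunction in layer $2j$ whose children have sources labelled $\ell_1,\ell_2$. A gate labelled $\neg e$ is a disjunction in layer $2j$ whose children have sources labelled $\neg\ell_1,\neg\ell_2$.

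For the first choice of parameters, use one gate per literal. The fan-out bound holds because there are only $2sT$ odd-layer gates. For the second choice, build a separate tree for each literal, with fewer than $2^\delta$ even-layer gates. In both cases, give unused odd-layer gates the source $x_1$, and make unused even-layer gates conjunctions.

By induction on depth, resolution derives that nodes with equal labels are equivalent and that nodes with opposite labels are complementary. Each pair takes $O(1)$ steps. Now identify each extension variable with one gate that it labels. Its extension clauses follow in $O(1)$ steps, and we can replay the ER refutation. □

### 5.2 The Instance

The instance depends on $F,m,T,\theta$, but not on a wiring.

**Weights.** Let $\Lambda$ consist of the gates and of symbols $A_j,B_j$ for $1\le j\le T$. The elements of *level* $j$ are $A_j$, $B_j$ and the gates of layer $j$.

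A gate $g$ of layer $j$ has weight $\mu_g=\theta^{T-j}$. Let $W_j$ be the total weight of the gates of layer $j$, and let $W=\sum_jW_j$. Define
$$\alpha_{T+1}=nW,\qquad\beta_{T+1}=1,\qquad\beta_j=\alpha_{j+1}+\beta_{j+1},\qquad\alpha_j=\beta_j+W_j,$$
and put $\mu_{A_j}=\alpha_{j+1}$ and $\mu_{B_j}=\beta_{j+1}$. Then level $j$ has total weight $\alpha_j$, and
$$\beta_1=\alpha_2+\dots+\alpha_T+nW+1.\tag{2}$$

The soft variables are as follows.

| Soft variable | Weight |
|---|---|
| each input in $X$ | $W$ |
| $f_\lambda$, for $\lambda\in\Lambda$ | $\mu_\lambda$ |
| $a_1$ | $\alpha_1$ |
| $b_1$ | $\beta_1$ |
| $d$ and $z$ | $\alpha_1+\beta_1$ each |

**Patterns.** A *pattern* is an assignment to the soft variables, given by its set of true variables. The set $\Omega$ contains the pattern $\omega$, in which everything except $a_1,b_1$ is true, and the following patterns:

- **(P1)** $\{a_1,b_1\}\cup X$.
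- **(P2)** $\{a_1,b_1,f_g\}\cup J$, for each gate $g$ and two sets $J$. In an odd layer, these are $\{q_g\}$ and $X\setminus\{q_g\}$. In an even layer, they are $X\setminus\{q_h\}$ for the two children $h$ of $g$.
- **(P3)** $\{a_1,f_\lambda\}\cup\{f_{A_i}:i<j\}$ and $\{b_1,f_\lambda\}\cup\{f_{B_i}:i<j\}$, for each $j\le T$ and $\lambda\in\{A_j,B_j\}$.
- **(P4)** $\{a_1,b_1,d,x_i\}$ and $\{a_1,b_1,d,\bar x_i\}$, for each $i\le n$.

**Hard clauses.** Take new variables $r$ and $v_\pi$ for $\pi\in\Omega$. The hard clauses are:

- the clause $r\vee\bigvee_\pi v_\pi$;
- binary clauses by which $v_\pi$ forces the pattern $\pi$;
- the clause $\neg r\vee C$ for each clause $C$ of
$$F\ \wedge\ \bigwedge_i(\bar x_i\leftrightarrow\neg x_i)\ \wedge\ \bigwedge_gq_g\ \wedge\ \bigwedge_\lambda\neg f_\lambda\ \wedge\ a_1\wedge b_1\wedge d\wedge z.\tag{3}$$

Since $F$ is unsatisfiable, $r$ is false in every model. The restrictions of the models to the soft variables are therefore exactly the patterns in $\Omega$.

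### 5.3 The Two Sequences

**The sequence $S_\Gamma$.** Let $\Gamma$ be a wiring of fan-out at most $\theta$. For an input $y$, put $\ell_y=y$. For $j=1,\dots,T$, round $j$ consists of these cores:

- $K_{A_j}=(b_j,f_{A_j},a_j)$. We call its second output $a_{j+1}$.
- $K_{B_j}=(a_j,f_{B_j},b_j)$. We call its second output $b_{j+1}$.
- $K_g=(a_j,\ell_{g'},\ell_{g''},f_g)$, for each gate $g$ of layer $j$ with arguments $g',g''$. We let $\ell_g$ be its second output if $g$ is a disjunction, and its third output otherwise.

A last round consists of $(a_{T+1},z)$ and $(b_{T+1},z)$. The literals $a_j,b_j$ serve as a clock that separates the rounds.

**The sequence $S'$.** It has a single round, with these cores in order:

- $(f_\lambda,y_\lambda,d)$ for each $\lambda\in\Lambda$, where $y_\lambda=a_1$ if $\lambda$ has level 1 and $y_\lambda=b_1$ otherwise;
- $(x_i,\bar x_i,b_1,d)$ for each $i\le n$;
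- $(b_1,z)$.

**Lemma 5.4.** *For each list in $S_\Gamma$ and $S'$, no model of the hard clauses satisfies all its literals, and every proper sublist is satisfied by some model.*

*Proof.* We first evaluate the networks of $S_\Gamma$ on the patterns, using Lemma 2.5.

Under $\omega$, each $K_{A_j}$ and $K_{B_j}$ reads $(0,1,0)$, by induction on $j$. Each $K_g$ then reads $(0,1,1,1)$. So the $a_j$ and $b_j$ are false, and every other soft literal of $S_\Gamma$ is true.

Under (P1) and (P2), each $K_{A_j}$ and $K_{B_j}$ reads $(1,0,1)$, so all $a_j,b_j$ are true. Hence, whenever $f_h=0$, the literal $\ell_h$ applies the connective of $h$ to its arguments. Under (P1), all $\ell_h$ are therefore true.

The two patterns (P2) of a gate $g$ give its arguments the values $(0,1)$ and $(1,0)$. To see this, note that a source is a monotone function of the $x_i$, the $\bar x_i$, and variables $q_h$ of lower layers. It is false when these are all false, and true when they are all true.

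Under the first pattern of (P3), $K_{A_i}$ reads $(0,1,1)$ and $K_{B_i}$ reads $(1,0,0)$ for $i<j$. So $(a_i,b_i)=(1,0)$ for all $i\le j$. Symmetrically, the second pattern gives $(a_i,b_i)=(0,1)$ for all $i\le j$.

*Every pattern falsifies a literal of every list.* For $\omega$, this holds because each list contains some $a_j$ or $b_j$. For the other patterns, there are three cases.

- The lists containing $z$ have $z=0$.
- The lists containing $d$ have $d=0$ under (P1)–(P3). A pattern (P4) falsifies every $f_\lambda$ and at least one of $x_i,\bar x_i$ for every $i$.
- A list $K_\lambda$ has $f_\lambda=0$, with two exceptions. Under a pattern (P2) for $g=\lambda$, one argument of $g$ is false. Under a pattern (P3) with $f_\lambda=1$, one clock literal of $K_\lambda$ is false.

*Minimality.* The table gives, for each literal in turn, a pattern that satisfies all other literals of the list.

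| List | Patterns, in the order of the omitted literal |
|---|---|
| $(a_j,\ell_{g'},\ell_{g''},f_g)$ | $\omega$; (P2); (P2); (P1) |
| $K_{A_j}$ and $K_{B_j}$ | (P3); (P1); (P3) |
| $(f_\lambda,y_\lambda,d)$ | (P4); $\omega$; (P2) if $\lambda$ is a gate, otherwise (P3) |
| $(x_i,\bar x_i,b_1,d)$ | (P4); (P4); $\omega$; (P1) |
| $(a_{T+1},z)$, $(b_{T+1},z)$, $(b_1,z)$ | $\omega$; (P1) |

□

**Lemma 5.5.** *The sequence $S_\Gamma$ is proper and complete. Its effort is polynomial in $|F|$, $m$, $T$ and $\mathrm{Res}(F\wedge\mathrm{Def}(\Gamma))$.*

*Proof.* We first check that $K_\lambda$ is processed with weight $\mu_\lambda$. This is the weight of $f_\lambda$, which occurs in no other core. So it suffices that every other literal has enough weight for all its uses.

- An input needs at most $W$.
- The literal $\ell_g$ of a gate in layer $j$ enters with weight $\theta^{T-j}$. It is used by at most $\theta$ gates, each of weight at most $\theta^{T-j-1}$.
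- The literals $a_j$ and $b_j$ enter with weights $\alpha_j$ and $\beta_j$. Round $j$ uses exactly these amounts.

The last round exhausts $a_{T+1}$ and $b_{T+1}$, since the weight of $z$ is at least the sum of theirs.

Thus every round exhausts the only two literals that were soft at its start and false under $\omega$. With Lemma 5.4, this shows that the sequence is proper. The pattern $\omega$ also satisfies the two soft outputs of the last round, so the sequence is complete.

It remains to certify each core $K$. For every $\pi\in\Omega$, unit propagation from $v_\pi$ evaluates the networks of the earlier rounds and falsifies a literal of $K$. From $K$ we thus derive every $\neg v_\pi$, then $r$, and then all clauses of (3).

If $K=K_\lambda$, the clause $\neg f_\lambda$ finishes the refutation. For the last two cores, unit propagation from (3) makes all $a_j,b_j$ true. Each $K_g$ now reads $(1,\ell_{g'},\ell_{g''},0)$. By Lemma 2.5, the definition of gate $g$, written on $\ell_g,\ell_{g'},\ell_{g''}$, follows in $O(1)$ steps. We have derived a copy of $F\wedge\mathrm{Def}(\Gamma)$, and we append its refutation. □

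**Lemma 5.6.** *The sequence $S'$ is proper and complete, and its last core has weight 1. A substitution maps its last unsatisfiable formula to $F$.*

*Proof.* The core containing $f_\lambda$ has weight $\mu_\lambda$, and the core containing $x_i$ has weight $W$. Together, these cores exhaust $a_1$ and all $f_\lambda,x_i,\bar x_i$. By (2), they leave $b_1$ with weight 1. They also leave $d$ with weight 1. The last core therefore has weight 1 and exhausts $b_1$.

The pattern $\omega$ satisfies the remaining original literals. It falsifies exactly one literal of each core, so it also satisfies all soft outputs. With Lemma 5.4, this shows that $S'$ is proper and complete.

Let $\varphi'$ be the formula before the last core. Define $\tau$ as follows:

- It maps $r,a_1,b_1,d,z$ and all $q_g$ to 1.
- It maps all $v_\pi$ and $f_\lambda$ to 0.
- It keeps $x_i$ and maps $\bar x_i$ to $\neg x_i$.

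Then $H|_\tau=F$. Each reformulated core reads $(0,1,1)$ or $(x_i,\neg x_i,1,1)$. In the latter case, the first comparator returns the constants 1 and 0. Hence every network variable has a constant value, and we extend $\tau$ by these values.

Every defining clause becomes true or tautological. By Lemma 2.5, all soft outputs are true and all last outputs are false. The original literals that are still soft are $b_1,d,z$ and the $q_g$, and they are true. So $\varphi'|_\tau=F$. □

### 5.4 Which Proof Systems Are Affected

**Theorem 5.7.** *Given an unsatisfiable CNF $F$ and $s\ge|F|$, one can compute in time $\mathrm{poly}(s)$ a weighted instance with the following properties.*

*(a) It has a proper complete sequence $S'$ whose last unsatisfiable formula is mapped to $F$ by a substitution.*

*(b) If $F$ has an ER refutation of size at most $s$, it also has a proper complete sequence $S$ of effort $\mathrm{poly}(s)$, and $S'$ is at most twice as long as $S$.*

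*Both sequences have size $\mathrm{poly}(s)$ and cores of at most four literals.*

*If the refutation in (b) is required to have depth at most a given $\delta\ge1$, the instance can be made unweighted, with all bounds $\mathrm{poly}(s,2^\delta)$.*

*Proof.* Take $m=T=2s$ and $\theta=2sT$. All weights have polynomially many bits. Claims (a) and (b) follow from Lemmas 5.3, 5.5 and 5.6. The lengths of $S$ and $S'$ are $|\Lambda|+2$ and $|\Lambda|+n+1$, and $n\le|\Lambda|$.

For the unweighted version, take $T=2\delta$, $m=2^{\delta+1}s$ and $\theta=1$. Now $W$ is the number of gates, and $\alpha_1+\beta_1\le2^T(nW+W+1)$. So all weights are $\mathrm{poly}(s,2^\delta)$.

Replace each soft variable $y$ by $w(y)$ soft copies of weight 1, each made equivalent to $y$ by hard clauses. Replace each core of weight $\mu$ by $\mu$ consecutive cores on unused copies of its literals. They produce $\mu$ copies of each output. After each such group of cores, the number of unused copies of a literal equals its weight in the weighted sequence. Copies agree in every model, so minimality, rounds and completeness are preserved.

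By induction along the sequence, resolution derives the equivalence of corresponding variables in different copies of a network, in $O(1)$ steps per pair. So the certificates of Lemma 5.5 carry over with polynomial overhead. The last core of $S'$ has weight 1 and is not split. The substitution of Lemma 5.6 extends by treating each copy as its original. □

**Theorem 5.8.** *For a proof system $P$ closed under substitutions, the following are equivalent.*

1. *$P$ simulates Extended Resolution.*
2. *There is a polynomial $p$ such that any two complete sequences $S,S'$ of any weighted instance satisfy*
$$\mathrm{peak}_P(S')\le p\big(\mathrm{effort}(S)+\|S\|+\|S'\|\big).$$
3. *Statement 2 holds for proper sequences whose cores have at most four literals.*

*Proof.* Theorem 3.5(b) shows that 1 implies 2, and 3 is a special case of 2.

Assume 3, and let $F$ be unsatisfiable. Apply Theorem 5.7 with $s=\mathrm{ER}(F)+|F|$. The last unsatisfiable formula of $S'$ then has a $P$-refutation of size $\mathrm{poly}(s)$. Closure under substitutions gives $P(F)\le\mathrm{poly}(s)$. □

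**Corollary 5.9.** *Let $P$ be cutting planes, polynomial calculus resolution, or Frege of any fixed depth. There are $\eta>0$ and unweighted instances of arbitrarily large size $M$ that have two proper complete sequences $S,S'$ of the same length, with cores of at most four literals, such that*
$$\mathrm{effort}(S)\le\mathrm{poly}(M),\qquad\mathrm{peak}_P(S')\ge2^{M^\eta}.$$

*Proof.* We use formulas $F$ that need $P$-refutations of size $2^{|F|^{\Omega(1)}}$.

- For bounded-depth Frege, take the functional Pigeon-Hole Principle (Pitassi et al. 1993; Krajíček et al. 1995).
- For polynomial calculus resolution, take the same formulas (Mikša and Nordström 2015).
- For cutting planes, take the clique-colouring formulas (Pudlák 1997).

The Pigeon-Hole Principle has polynomial-size Frege proofs (Buss 1987). So do the clique-colouring formulas, since composing the clique with the colouring reduces them to that principle.

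The formulas in a Frege proof can be balanced to logarithmic depth with polynomial overhead (Krajíček 1995, Chapter 4). Naming all subformulas then gives an ER refutation of polynomial size and depth $O(\log|F|)$. Apply the unweighted version of Theorem 5.7 and closure under substitutions. By Lemma 3.2(b), both sequences have length $\mathrm{opt}(\Phi)$. □

## 6 Conclusions and Future Work

For fully reformulated formulas, the largest gap between core sequences in resolution is $2^{\Theta(N)}$. There are instances where smallest cores, and the prefix rule under almost every order, lead to work of that magnitude. On weighted instances, a SAT solver whose proof system is closed under substitutions cannot remove the gap unless that system simulates Extended Resolution. Core minimization does not change this conclusion.

Two questions remain open. The first is the best constant in the exponent of Theorem 4.6. The second is the unweighted analogue of Theorem 5.8. There, our proofs show that simulating Frege is necessary and that simulating Extended Resolution is sufficient, but they do not locate the exact threshold.
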